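\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{intuition}{Intuition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\t}{\theta}
\newcommand{\e}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Logarithmic Equilibrium and the Pace of Bayesian Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
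\maketitle

\begin{abstract}
\noindent A Bayesian agent with a correct model can switch actions forever, because repeating one action pushes her toward a simple but false explanation of its outcomes \citep{jin}. We ask how often she switches and what she learns by switching. When one action has frequency one, her behavior follows a \textit{misspecified} learning problem run on a logarithmic clock, in which the local learning coefficient replaces that action's Kullback-Leibler divergence. In regular problems with two actions, the number of deviations divided by $\log t$ converges, and we determine its possible positive limits exactly. The deviations need not reveal the truth. In a correctly specified, identified, one-parameter bandit, for every smooth prior and every discount factor, the agent with positive probability takes the best action infinitely often while her belief in a neighborhood of the truth tends to zero. With more actions, correctly specified models reproduce the dynamics of finite misspecified ones, including Shapley cycles, so the rates of deviation need not converge.
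\end{abstract}

\section{Introduction}

\subsection{Motivation and Overview}

Consider an agent who chooses among finitely many actions and learns about their consequences with a finite-dimensional model. If she keeps taking the same action, many parameters may fit its outcomes perfectly. \citet{jin} shows that her posterior then favors those with the smallest \textit{local learning coefficient}, the simplest and most robust \textit{narratives}. An action can be taken forever only if it is a \textit{singular equilibrium}, that is, optimal under some belief on these narratives. The truth need not be among them. As a result, even a correctly specified model may have no singular equilibrium, and then actions never converge.

This leaves open what the agent does instead. How much of her time does she spend on each action? Does endless switching at least teach her the truth? We answer both questions. The answers come from a comparison of scales. After $t$ repetitions of an action, simplicity contributes a term of order $\log t$ to the log odds between two narratives. Each trial of another action contributes a term of order one. So about $\log t$ experiments carry as much weight as the entire history of the usual action, and the two forces can balance forever.

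Call an action a \textit{habit} if its frequency tends to one. To a habit $a$ we associate a \textit{shadow problem}. Its parameters are those that best fit $a$. Its divergence under any other action is the usual one, and its divergence under $a$ is the local learning coefficient. Playing $a$ for $t$ periods counts as playing it $\log t$ times. Our first main result, Theorem \ref{beliefs}, shows that the agent's posterior obeys the large deviations of the shadow problem. Our second, Theorem \ref{dynamics}, shows that her actions follow its best-reply dynamics. The shadow problem can be misspecified when the original problem is correct, since the truth need not minimize the learning coefficient.

We call the steady states of the shadow problem \textit{logarithmic equilibria}. Under correct specification and distinct objective payoffs, one always exists, and the agent almost surely forms a habit. If no singular equilibrium exists, she deviates from that habit a number of times of exact order $\log t$ (Propositions \ref{necessity} and \ref{correct}).

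Our third main result, Theorem \ref{two}, finds the constant when there are two actions. Under a regularity condition, the number of deviations divided by $\log t$ converges, and its possible positive limits are exactly the ratios
\[
\frac{\text{difference in learning coefficients}}{\text{difference in Kullback-Leibler divergences}}
\]
between adjacent narratives, the simpler of which recommends deviating and the more accurate of which recommends the habit. Our fourth, Theorem \ref{universal}, shows that no such convergence result holds with more actions. Any finite misspecified problem with a myopic agent, and with rational divergences under one action, can be embedded in the shadow of a correctly specified one-parameter problem.

We give four applications. First, we compute the pace of the cycle in \citet{jin}. Second, we exhibit a two-armed bandit in which the agent samples the better arm forever and comes to reject the truth, although that arm alone identifies it. Third, we construct rates of experimentation that circle a triangle. Fourth, we construct a problem whose actions are taken on the order of $t$, $\log t$, $\log\log t,\ldots$ times.

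\subsection{Related Literature}

\paragraph{Singular learning.}
We work in the model of \citet{jin} and use that paper's volume estimate, which rests on \citet{watanabe}. Penalizing a fit by the learning coefficient times $\log t$ is familiar from Watanabe's work and from the information criterion of \citet{dp}, where the data are exogenous. Jin's necessity theorem concerns an agent who deviates finitely often. We extend its conclusion to $o(\log t)$ deviations, show that it fails at order $\log t$, and describe what replaces it.

\paragraph{Misspecified learning and cycles.}
\citet{nyarko} gives a misspecified agent who cycles, and \citet{ep} and \citet{fls} study limits of behavior. The closest work on dynamics is \citet{epy}, who describe action frequencies by a differential inclusion, using the methods of \citet{bhs}. We borrow the form of that inclusion and the strategy of comparing paths with its solutions. All the behavior studied here takes place at a vertex of their simplex, so their limit does not distinguish it from convergence of actions. Our triangle is of the kind found in fictitious play by \citet{shapley} and \citet{gh}.

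\paragraph{Incomplete learning.}
In \citet{rothschild}, learning fails because experimentation stops. In \citet{kky1,kky2}, actions keep adjusting but their total identifying variation is finite. Our agent accumulates unbounded evidence against every false parameter. The nearest precedent is in adaptive regression. \citet{lw} show that least squares is consistent when the smallest eigenvalue of the design dominates the logarithm of the largest, and that it can fail at this boundary. \citet{ntr} show that the null set of truths left open by Bayesian arguments can be nonempty. Those examples use designs constructed for the purpose. Here an optimizing agent reaches the logarithmic boundary herself, at a rate that we compute.

\paragraph{Bandits.}
Experimentation at the rate $\log t$ divided by a divergence appears in \citet{lr} and \citet{gl}, as the cost of performing well at every parameter, and in the analysis of Thompson sampling by \citet{gmm}. \citet{sxz} characterize when a greedy rule attains sublinear regret in a finite model. Our agent does not randomize and may be myopic. She experiments because a simpler narrative keeps regaining her confidence.

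\section{Model}

\subsection{Learning}

At each date $t\geq1$ the agent takes an action $a_t$ in a finite set $A$, sees an outcome $y_t\sim P^{a_t}_*$ in a finite set $Y$, and receives $u(a_t,y_t)$. She believes that action $c$ yields the distribution $Q^c_\t$ for an unknown $\t\in\Theta\subseteq\R^d$. Her prior is $\mu_0$, her posterior after $t$ periods is $\mu_t$, and her discount factor is $\beta\in[0,1)$. She follows an optimal policy. Let $\bar u(c,\t)$ and $\bar u(c,\mu)$ be her subjective expected flow payoffs, and $BR(\mu)$ the set of maximizers of $\bar u(\cdot,\mu)$. Let
\[
K^c(\t):=D_{KL}(P^c_*\|Q^c_\t)-\min_{\t'\in\Theta}D_{KL}(P^c_*\|Q^c_{\t'}),\qquad \Theta^*(c):=\{\t\in\Theta:K^c(\t)=0\}.
\]
The environment is \textbf{correctly specified} if some $\t_0\in\Theta$ has $Q^c_{\t_0}=P^c_*$ for all $c$. We assume this only where stated. Throughout, we impose Assumptions 1 and 2 of \citet{jin}, in the following form.

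\begin{assumption}\label{standing}
\begin{enumerate}[(i)]
\item $\Theta$ is compact and convex, has nonempty interior, and is cut out by finitely many analytic inequalities. The prior has a smooth positive density on a neighborhood of $\Theta$.
\item Each $Q^c_\t$ has the same support as $P^c_*$ and is real analytic in $\t$ on a neighborhood of $\Theta$, and $K^c\not\equiv0$.
\item All parameters in $\Theta^*(c)$ induce one distribution $\hat Q^c$ under $c$. The log-likelihood ratio $f^c(y,\t):=\log(\hat Q^c(y)/Q^c_\t(y))$ satisfies $\E_{P^c_*}[f^c(y,\t)^2]\leq CK^c(\t)$ for $\t\in\Theta$ near $\Theta^*(c)$.
\end{enumerate}
\end{assumption}

A \textit{smooth prior} is one that satisfies (i). Part (iii) is automatic under correct specification, and by compactness its inequality extends to all of $\Theta$. Let $v^c(\t)$ be the vector of values $f^c(y,\t)$ on the support of $P^c_*$, and let $S^c(y):=e_y-P^c_*$, where $e_y$ is a unit vector. Then
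\begin{equation}\label{decomp}
f^c(y,\t)=K^c(\t)+\langle S^c(y),v^c(\t)\rangle,\qquad \E_{P^c_*}[S^c]=0,\qquad \|v^c(\t)\|^2\leq C_0K^c(\t).
\end{equation}

\subsection{Learning Coefficients and Optimal Actions}

We use four facts. The first three are in \citet[Lemmas A.1, A.2, A.4 and Proposition S.1]{jin}.

\begin{enumerate}[label=(F\arabic*)]
\item For $\t\in\Theta^*(a)$ and all small $r>0$,
\[
\mu_0\big(B(\t,r)\cap\{K^a\leq\e\}\big)=\e^{\lambda(\t\mid a)+o(1)}\quad\text{as }\e\downarrow0.
\]
The exponent $\lambda(\t\mid a)$ is the \textbf{local learning coefficient}. It does not depend on the prior, is lower semicontinuous in $\t$, and takes finitely many values, all positive.
\item The value $W(\mu)$ is the supremum over policies of the $\mu$-average of their normalized discounted payoffs at each $\t$. It is weakly continuous, and $W(\mu)=\max_c\{(1-\beta)\bar u(c,\mu)+\beta\E_\mu[W(\mu')\mid c]\}$, where $\mu'$ is the next posterior. The set $O(\mu)$ of maximizers has a closed graph. Under an optimal policy, $a_{t+1}\in O(\mu_t)$ almost surely.
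\item If $\mu\in\Delta(\Theta^*(c))$ and $c\in O(\mu)$, then $c\in BR(\mu)$.
\item If $c$ is the unique maximizer of $\bar u(\cdot,\t)$ at every $\t$ in the support of $\mu$, then $O(\mu)=\{c\}$.
\end{enumerate}
For (F4), note that $W=\bar u(c,\cdot)$ at every posterior reachable from $\mu$, so every action has the same expected continuation value.

Write $\Theta^{**}(a)$ for the set of minimizers of $\lambda(\cdot\mid a)$. Following Jin, $a$ is a \textbf{singular equilibrium} if $a\in BR(\mu)$ for some $\mu\in\Delta(\Theta^{**}(a))$.

\begin{example}[Two arms]\label{bandit}
There are two actions, and utility is the outcome $y\in\{0,1\}$. Let $\Theta=[0.3,0.95]$. Action $b$ succeeds with probability $\t$, and action $a$ succeeds with probability
\[
\tfrac12+h(\t),\qquad h(\t):=(\t-0.9)^6(\t-0.4)^4(\t-0.6)^2.
\]
The truth is $\t_0=0.6$. So the model is correct, $b$ is the better action, and $b$ identifies $\t$. Under $a$, three parameters fit perfectly. Since $K^a$ is bounded above and below by multiples of $h^2$,
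\[
\lambda(0.9\mid a)=\tfrac1{12},\qquad\lambda(0.4\mid a)=\tfrac18,\qquad\lambda(0.6\mid a)=\tfrac14.
\]
We call $0.9$ \textit{optimism} and $0.4$ \textit{pessimism}. Repeating $a$ selects optimism, which recommends $b$. Hence $a$ is not a singular equilibrium.
\end{example}

\begin{remark}\label{gauss}
Suppose instead that $Q^c_\t=N(m^c(\t),I)$ with $m^c$ analytic, that $P^c_*=Q^c_{\t_0}$, and that utility is affine in $y$. Then \eqref{decomp} holds with $S^c(y)=y-m^c(\t_0)$ and $v^c(\t)=m^c(\t_0)-m^c(\t)$, and (F1)--(F4) hold by \citet[Section S.1]{jin}. Our proofs apply unchanged, except for the exclusion of unstable thresholds in Theorem \ref{two}, which uses finiteness of $Y$.
\end{remark}

\section{Habits and the Shadow Problem}

This section describes beliefs and actions along paths on which one action predominates.

\subsection{The Shadow Problem}

Let $N_t(c)$ be the number of times action $c$ is taken in the first $t$ periods.

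\begin{defn}[Habit]
Action $a$ is the \textbf{habit} on a path if $N_t(a)/t\to1$.
\end{defn}

\begin{defn}[Shadow problem]
Fix $a\in A$. For $\sigma\in\Delta(A)$ and $\t\in\Theta^*(a)$, the \textbf{shadow divergence} is
\[
J_\sigma(\t):=\sigma(a)\lambda(\t\mid a)+\sum_{b\neq a}\sigma(b)K^b(\t).
\]
Let $M(\sigma):=\argmin_{\Theta^*(a)}J_\sigma$ and $F(\sigma):=\bigcup_{\mu\in\Delta(M(\sigma))}O(\mu)$. The \textbf{shadow counts} are $n_t(a):=\log(1+N_t(a))$ and $n_t(b):=N_t(b)$ for $b\neq a$. Their sum $s_t$ is the \textbf{shadow date}, and $\sigma_t:=n_t/s_t$ is the \textbf{shadow frequency}.
\end{defn}

The function $J_\sigma(\t)$ is lower semicontinuous in $\t$ and uniformly Lipschitz in $\sigma$. Hence $M$ has nonempty compact values and a closed graph. By (F2) and compactness of $\Delta(\Theta)$, the graph of $F$ is closed as well.

\subsection{Beliefs}

Let $I_\sigma:=J_\sigma-\min J_\sigma$ on $\Theta^*(a)$, and $I_\sigma:=\infty$ on the rest of $\Theta$.

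\begin{theorem}[Beliefs]\label{beliefs}
Almost surely on the event that $a$ is the habit, the following holds along every sequence of dates on which $\sigma_t$ converges to some $\sigma$. For closed $C\subseteq\Theta$ and relatively open $U\subseteq\Theta$,
\begin{equation}\label{ldp}
\limsup\frac{\log\mu_t(C)}{s_t}\leq-\inf_CI_\sigma,\qquad\liminf\frac{\log\mu_t(U)}{s_t}\geq-\inf_UI_\sigma.
\end{equation}
In particular, every limit point of $\mu_t$ along the sequence is supported on $M(\sigma)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:beliefs}.
\end{proof}

With $o(\log t)$ deviations, $\sigma(a)=1$ and beliefs concentrate on $\Theta^{**}(a)$. With many more than $\log t$, $\sigma(a)=0$ and the learning coefficient drops out of $J_\sigma$. In between, the agent may believe a narrative that is neither the simplest nor the most accurate.

\begin{intuition}
Take a small ball around $\t\in\Theta^*(a)$. The outcomes of $a$ reduce its weight by the factor $t^{-\lambda(\t\mid a)}$, and the outcomes of $b$ reduce it by $e^{-N_t(b)K^b(\t)}$. The first factor is what $\log t$ observations would produce if $\t$ had divergence $\lambda(\t\mid a)$ from them. The agent therefore treats a complex narrative as if it were wrong about $a$. This applies to the truth too.
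\end{intuition}

\subsection{Dynamics}

A \textit{solution} is an absolutely continuous path in $\Delta(A)$ that satisfies, almost everywhere,
\begin{equation}\label{inclusion}
\dot\sigma\in\Delta(F(\sigma))-\sigma.
\end{equation}
A nonempty compact set $Z\subseteq\Delta(A)$ is \textbf{attracting} if there is $\rho>0$ with the following property. For every $\e>0$ there are $\delta,T>0$ such that solutions starting within $\delta$ of $Z$ stay within $\e$ of $Z$, and solutions starting within $\rho$ of $Z$ are within $\e$ of $Z$ from time $T$ on.

\begin{theorem}[Dynamics]\label{dynamics}
Fix $a\in A$.
\begin{enumerate}[(i)]
\item Almost surely on the event that $a$ is the habit, each limit point of $(\sigma_t)$ lies on a solution that is defined for all real times and consists of limit points of $(\sigma_t)$.
\item Let $Z$ be attracting, with $\sigma(a)>0$ on $Z$. For every $\alpha>0$ there is a smooth prior such that, under every optimal policy, with probability at least $1-\alpha$, $a$ is the habit and $\dist(\sigma_t,Z)\to0$.
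\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:dynamics}.
\end{proof}

Inclusion \eqref{inclusion} is the one that \citet{epy} derive for a misspecified agent, with $J_\sigma$ in place of the weighted divergence. Its time variable is $\log s_t$. When deviations are of order $\log t$, this is about $\log\log t$.

\section{Logarithmic Equilibrium}

We now turn to the steady states of \eqref{inclusion} that give positive weight to the habit.

\subsection{Definition, Necessity, and Existence}

\begin{defn}[Logarithmic equilibrium]
Let $a\in A$ and $x\in[0,\infty)^{A\setminus\{a\}}$. The pair $(a,x)$ is a \textbf{logarithmic equilibrium} if $a$, and each $b$ with $x_b>0$, belongs to $O(\mu)$ for some belief $\mu$ supported on
\[
\argmin_{\t\in\Theta^*(a)}\Big\{\lambda(\t\mid a)+\sum_{b\neq a}x_bK^b(\t)\Big\}.
\]
The belief may depend on the action.
\end{defn}

If $(a,0)$ is a logarithmic equilibrium, then $a$ is a singular equilibrium by (F3). For a myopic agent the converse also holds.

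\begin{proposition}[Necessity]\label{necessity}
\begin{enumerate}[(a)]
\item Almost surely, if $N_t(b)/\log t\to x_b<\infty$ for all $b\neq a$, then $(a,x)$ is a logarithmic equilibrium.
\item If $a$ is not a singular equilibrium, there is a constant $c_0>0$ such that $\liminf_t(t-N_t(a))/\log t\geq c_0$ almost surely.
\end{enumerate}
\end{proposition}

\begin{proposition}[Correct specification]\label{correct}
Suppose that the environment is correctly specified and that the objective expected payoffs of the actions are distinct.
\begin{enumerate}[(a)]
\item There is a constant $C$ such that, almost surely, some action $a$ is the habit and $\limsup_tN_t(b)/\log t\leq C$ for all $b\neq a$.
\item The objectively best action is the habit in some logarithmic equilibrium.
\end{enumerate}
\end{proposition}
\begin{proof}
Both propositions are proved in Appendix \ref{app:props}.
\end{proof}

Together, the propositions identify the scale of correctly specified cycles. Under the hypotheses of Proposition \ref{correct}, if no singular equilibrium exists, then the number of deviations from the habit eventually lies between two positive multiples of $\log t$. Mixed actions cannot describe such a cycle, because the limiting frequency is pure.

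\subsection{Two Actions}

Let $A=\{a,b\}$ and consider
\[
\varphi(x):=\min_{\t\in\Theta^*(a)}\{\lambda(\t\mid a)+xK^b(\t)\},\qquad x>0.
\]
Since $\lambda$ takes finitely many values, $\varphi$ is concave and piecewise linear. Call its kinks $x_1<\cdots<x_m$ the \textbf{thresholds}, and put $x_0:=0$ and $x_{m+1}:=\infty$. On $(x_j,x_{j+1})$, write $\varphi(x)=\ell_j+xk_j$. Any minimizer there gives a supporting line of $\varphi$, so the set of minimizers is
\[
M_j:=\{\t\in\Theta^*(a):\lambda(\t\mid a)=\ell_j,\ K^b(\t)=k_j\}.
\]
As $j$ rises, $M_j$ has a larger learning coefficient and fits $b$ better, and
\begin{equation}\label{slope}
x_j=\frac{\ell_j-\ell_{j-1}}{k_{j-1}-k_j},\qquad 1\leq j\leq m.
\end{equation}
Let $M_\infty:=\argmin_{\Theta^*(a)}K^b$, which contains $M_m$.

\begin{defn}[Regularity and stability]
Action $a$ is \textbf{regular} if
\begin{enumerate}[(i)]
\item the set of minimizers at each threshold $x_j$ is $M_{j-1}\cup M_j$;
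\item $Q^b_\t$ is constant on each of $M_0,\ldots,M_{m-1},M_\infty$; and
\item for $0\leq j\leq m$, the gain $g_j:=\bar u(b,\t)-\bar u(a,\t)$, $\t\in M_j$, is nonzero.
\end{enumerate}
The threshold $x_j$ is \textbf{stable} if $g_{j-1}>0>g_j$, and \textbf{unstable} if $g_{j-1}<0<g_j$.
\end{defn}

The three conditions exclude, in turn, three-way ties between narratives, ties between distinct predictions about $b$ with the same learning coefficient or the best fit, and indifference between actions.

\begin{theorem}[Rates of experimentation]\label{two}
Let $A=\{a,b\}$ and let $a$ be regular.
\begin{enumerate}[(i)]
\item Almost surely on the event that $a$ is the habit, $N_t(b)/\log t$ converges. The limit is either a stable threshold or zero, and it can be zero only if $a$ is a singular equilibrium.
\item For every stable threshold $x_j$ and every $\alpha>0$, there is a smooth prior under which $N_t(b)/\log t\to x_j$ with probability at least $1-\alpha$, for every optimal policy.
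\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

Thus a positive rate occurs with positive probability for some smooth prior if and only if it is a stable threshold. The theorem does not require correct specification. The possible positive rates do not depend on the discount factor, and they depend on utility only through the signs of the gains.

\begin{intuition}
Just below a stable threshold, the agent holds the simpler narrative, which tells her to experiment. This raises $N_t(b)/\log t$. Just above it, she holds the more accurate narrative, which tells her to keep her habit. Then $\log t$ grows and the ratio falls. At an unstable threshold both forces point outward. To stay there she would have to experiment infinitely often, and each experiment risks starting a run of good news from which she does not return.
\end{intuition}

\begin{example}[Thresholds]\label{thresholds}
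In Example \ref{bandit}, $M_0=\{0.9\}$, $M_1=\{0.4\}$, and $M_2=M_\infty=\{0.6\}$. We have $k_0-k_1=\frac45\log\frac43$, $k_1=\frac15\log\frac32$, and $k_2=0$. By \eqref{slope},
\[
x_1=\frac{5}{96\log(4/3)}\approx0.18,\qquad x_2=\frac{5}{8\log(3/2)}\approx1.54.
\]
The gains are $0.4$, $-0.1$, and $0.1$. So $a$ is regular, $x_1$ is stable, and $x_2$ is unstable. The only positive rate that can accompany the habit $a$ balances two false narratives.
\end{example}

\subsection{Many Actions}

A \textbf{finite problem} consists of parameters $j=1,\ldots,m$, divergences $L(c,j)>0$, and payoffs $U(c,j)$. Let $\hat F(\sigma)$ be the set of actions that maximize expected payoff under some belief on $\argmin_j\sum_c\sigma(c)L(c,j)$. With $\hat F$ in place of $F$, \eqref{inclusion} is the frequency dynamic of a myopic agent with finitely many parameters. Positivity of $L$ is a normalization, since adding a constant to $L(c,\cdot)$ does not change $\hat F$.

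\begin{theorem}[Universality]\label{universal}
Take a finite problem, an action $a$ for which every $L(a,j)$ is rational, and $\eta>0$. There is a correctly specified environment with $\Theta=[0,1]$ and $\beta=0$ whose shadow problem at $a$ satisfies $F(\sigma)=\hat F(\sigma)$ whenever $\sigma(a)\geq\eta$. In this environment every action other than $a$ identifies $\t$, and the objective ranking of the actions can be chosen freely.
\end{theorem}
\begin{proof}
See Appendix \ref{app:universal}.
\end{proof}

By Theorem \ref{dynamics}(ii), any attracting set of the finite problem on which $a$ has positive weight is approached, with high probability, by the shadow frequencies of some correctly specified agent. The construction gives the truth so large a relative learning coefficient that it never competes with the false narratives.

\section{Applications}

\subsection{The Pace of Jin's Cycle}

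Consider the correctly specified case of the cycle in \citet[Section 4.4]{jin}, where we write $\bar c\in(0,1)$ for the constant called $d$ there. A worker with ability $q$ and circumstances $c$, $(q,c)\in[0,1]^2$, either persists ($a$) or pivots ($b$) at a cost $\kappa\in(0,(\gamma-1)\bar c)$. She sees two independent normal signals with unit variance and earns their sum. She believes their means to be $(q(c-\bar c),q(q-c))$ under $a$ and $(\gamma(\bar c-q),c-\bar c)$ under $b$. The truth is $(\bar c,\bar c)$. Jin shows that $\Theta^*(a)$ consists of the line $\{q=0\}$, with coefficient $1/2$, and the truth, with coefficient $1$, and that no singular equilibrium exists.

By Proposition \ref{correct} and Remark \ref{gauss}, she forms a habit. It cannot be $b$: by Theorem \ref{beliefs} her belief would converge to the truth, where $a$ is uniquely optimal. For the habit $a$, we have $M_0=\{(0,\bar c)\}$ with $k_0=\gamma^2\bar c^2/2$ and $g_0=\gamma\bar c-\kappa>0$, and $M_1=\{(\bar c,\bar c)\}$ with $k_1=0$ and $g_1=-\kappa<0$. So $a$ is regular and its only threshold is stable. For every smooth prior and every discount factor,
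\[
\frac{N_t(b)}{\log t}\to\frac1{\gamma^2\bar c^2}\quad\text{almost surely.}
\]
Her $k$-th pivot occurs at date $\exp((\gamma^2\bar c^2+o(1))k)$. Within the stated range, the cost of pivoting has no effect on this rate.

\subsection{Endless Experimentation without Learning}

In Example \ref{bandit}, the agent cannot abandon the better arm, because $a$ is not a singular equilibrium. That arm identifies the parameter, so one might expect her to learn it.

\begin{proposition}\label{never}
In Example \ref{bandit}, fix any smooth prior, any discount factor, and any optimal policy. Almost surely, one of the following occurs.
\begin{enumerate}[(a)]
\item She takes $a$ finitely often, and $\mu_t$ converges to the point mass at the truth.
\item $N_t(b)/\log t\to x_1$, and $\mu_t([0.5,0.7])=t^{-r+o(1)}$ with $r=\frac18-x_1k_1\approx0.11$.
\end{enumerate}
Case (b) has positive probability.
\end{proposition}
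\begin{proof}
See Appendix \ref{app:never}.
\end{proof}

In case (b), the empirical success rate of $b$ converges to $0.6$, and an observer who ignored the outcomes of $a$ would learn the truth. The agent stops each round of experiments once pessimism has sufficiently displaced optimism. The truth would need more than eight times as many experiments to displace pessimism.

\begin{remark}
The truth in this example is special, as the almost-everywhere convergence theorem of \citet{ek} leads one to expect. Under misspecification, the same cycle occurs for an open set of objective distributions. Let $a$ succeed with objective probability $p\in(0,1/2)$ and $b$ with probability near $0.6$. Then $K^a$ is of order $h$ rather than $h^2$, so all three learning coefficients double. The first threshold remains stable, and Theorem \ref{two}(ii) applies. When $b$ succeeds with probability $0.6$, the rate is $2x_1$, however close $p$ is to $1/2$.
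\end{remark}

\subsection{Rates That Do Not Converge}

Index three actions and three parameters modulo $3$, and let $a=1$. Let $U(i,j)$ be one if $i=j$ and zero otherwise, and let
\[
L(i,i+1)=1,\qquad L(i,i)=2,\qquad L(i,i-1)=4.
\]
Parameter $j$ has weighted divergence $D_j(\sigma)=2+2\sigma(j+1)-\sigma(j-1)$, and $\hat F(\sigma)=\argmin_jD_j(\sigma)$. Put $V:=\min_jD_j-2$.

A three-way tie requires $V=1/3$. When only $j-1$ and $j$ tie for the minimum, a solution has $\frac{d}{d\tau}(D_j-D_{j-1})\leq-1$, so such ties occupy a null set of times. When $j$ is the only minimizer, $\dot D_j=2-D_j$. Hence $\dot V=-V$ along every solution that starts with $V<1/3$, and $Z:=\{V=0\}$ is attracting. It is the boundary of the triangle with vertices $(1,2,4)/7$, $(4,1,2)/7$, and $(2,4,1)/7$. On the side $D_j=2$, solutions move toward the pure action $j$, so every solution in $Z$ travels around all of $Z$.

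Apply Theorem \ref{universal} with $\eta=1/10$, and then both parts of Theorem \ref{dynamics}. We obtain a correctly specified, identified, one-parameter problem in which, with probability as close to one as we like for a suitable smooth prior, the limit points of
\[
\left(\frac{N_t(2)}{\log t},\frac{N_t(3)}{\log t}\right)
\]
form the boundary of the triangle with vertices $(2,4)$, $(\frac14,\frac12)$, and $(2,\frac12)$.

\subsection{Iterated Logarithms}

An action with rate zero need not be abandoned, because one experiment can serve as the habit for another. Let $A=\{0,\ldots,n\}$, $\beta=0$, and $\Theta=[\frac18,\frac78]^n$ with the uniform prior. For $1\leq k\leq n$, action $k$ pays the outcome of a coin with success probability $\t_k$. Action $k-1$ also displays an independent coin with success probability $\frac12+(\t_k-\frac34)^2(\t_k-\frac14)$. Action $0$ pays $\frac12$. The truth is $\t_k=\frac14$ for all $k$. Write $\log^{(k)}$ for the $k$-fold logarithm.

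\begin{proposition}\label{tower}
Almost surely, action $0$ is the habit and $N_t(k)/\log^{(k)}t\to1/(2\log3)$ for $1\leq k\leq n$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:tower}.
\end{proof}

\section{Concluding Remarks}

The learning coefficient does more than rank narratives that fit equally well. Differences in it set the number of experiments needed to keep a simpler narrative from returning. This makes the coefficient visible in behavior: given the divergences, the dates of an agent's deviations reveal the difference in coefficients through \eqref{slope}.

Some questions remain. With three or more actions, the necessary condition in Theorem \ref{dynamics}(i) and the sufficient condition in part (ii) need not coincide. With two actions, we have not treated narratives that tie in both learning coefficient and divergence while making different predictions. Finally, our results concern habits. They do not describe misspecified cycles in which several actions keep a positive frequency.

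\appendix
\section{Proofs}

For each action $c$, draw an i.i.d.\ sequence $z^c_1,z^c_2,\ldots$ from $P^c_*$, independently across actions, and let the $i$-th use of $c$ yield $z^c_i$. This gives histories their correct law. Conditional on the history $\mathcal F_t$, the unused parts of these sequences have the same law as the original sequences.

\subsection{Typical Beliefs and Proof of Theorem \ref{beliefs}}\label{app:beliefs}

For $N\in[0,\infty)^A$, let $|N|:=\sum_cN(c)$ and $K_N:=\sum_cN(c)K^c$. Define $s(N)$ and $\sigma(N)$ from $N$ as $s_t$ and $\sigma_t$ are defined from $N_t$. Let $\omega(r):=\log\log(r+e^e)\geq1$. A belief is \textbf{$(N,\xi)$-typical} if it is proportional to $e^{-H}\mu_0$, where
\begin{equation}\label{typical}
|H-K_N|\leq\eta K_N+\frac{\xi\,\omega(|N|)}{\eta}\quad\text{on $\Theta$, for every }\eta\in(0,1).
\end{equation}

\begin{lemma}\label{noise}
There is an almost surely finite $\xi$, depending only on the sequences $(z^c_i)$, with the following property. For every $N^0\in[0,\infty)^A$, every policy, and every $t$, the posterior obtained from the prior proportional to $e^{-K_{N^0}}\mu_0$ is $(N^0+N_t,\xi)$-typical.
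\end{lemma}
\begin{proof}
Let $\bar S^c_k:=\sum_{i\leq k}S^c(z^c_i)$. By the law of the iterated logarithm, there is an almost surely finite $\xi_0$ with $\|\bar S^c_k\|^2\leq\xi_0k\,\omega(k)$ for all $c$ and $k$. Put $N:=N^0+N_t$. By \eqref{decomp}, the posterior has $H=K_N+\sum_c\langle\bar S^c_{N_t(c)},v^c\rangle$, and
\[
|\langle\bar S^c_{N_t(c)},v^c\rangle|\leq\sqrt{C_0\xi_0\,\omega(|N|)N(c)K^c}\leq\eta N(c)K^c+\frac{C_0\xi_0\,\omega(|N|)}{4\eta}.
\]
Take $\xi:=|A|C_0\xi_0/4$.
\end{proof}

\begin{lemma}\label{laplace}
Fix $\xi$ and let $\nu_k$ be $(N^k,\xi)$-typical, where $|N^k|\to\infty$, $N^k(a)/|N^k|\to1$, and $\sigma(N^k)\to\sigma$. Then \eqref{ldp} holds with $\nu_k$ and $s(N^k)$ in place of $\mu_t$ and $s_t$. Every limit point of $(\nu_k)$ lies in $\Delta(M(\sigma))$, and $O(\nu_k)\subseteq F(\sigma)$ for all large $k$.
\end{lemma}
\begin{proof}
Write $s^k:=s(N^k)$ and $\mathcal Z_k(B):=\int_Be^{-H_k}d\mu_0$. The hypotheses give $s^k\to\infty$, $s^k=o(N^k(a))$, and $\omega(|N^k|)=o(s^k)$.

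Let $\t\in\Theta^*(a)$ and $\e>0$. Let $B$ be a ball around $\t$ in $\Theta$, so small that (F1) applies and $|K^b-K^b(\t)|\leq\e$ on $B$ for all $b\neq a$. By (F1),
\[
\int_Be^{-TK^a}d\mu_0=T^{-\lambda(\t\mid a)+o(1)}\quad\text{as }T\to\infty.
\]
For the lower bound, restrict the integral to $\{K^a\leq1/T\}$. For the upper bound, split it at $K^a=(\log T)^2/T$. Now apply \eqref{typical} and this estimate with $T=(1\pm\eta)N^k(a)$. Letting $k\to\infty$ and then $\eta\downarrow0$ gives
\[
-J_\sigma(\t)-\e\leq\liminf_k\frac{\log\mathcal Z_k(B)}{s^k}\leq\limsup_k\frac{\log\mathcal Z_k(B)}{s^k}\leq-J_\sigma(\t)+\e.
\]
If $\t\notin\Theta^*(a)$, then $K^a$ is bounded away from zero on a small ball $B$ around $\t$. Then \eqref{typical} with $\eta=1/2$ gives $\log\mathcal Z_k(B)/s^k\to-\infty$.

An open set contains such a ball around each of its points, and a closed set is covered by finitely many such balls centered in it. This gives the bounds \eqref{ldp} for $\mathcal Z_k$, with $J_\sigma$ (extended by $\infty$) in place of $I_\sigma$. In particular, $\log\mathcal Z_k(\Theta)/s^k\to-\min J_\sigma$, and \eqref{ldp} follows by normalizing.

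By lower semicontinuity, $\inf_CI_\sigma>0$ for closed $C$ disjoint from $M(\sigma)$. So limit points of $(\nu_k)$ lie in $\Delta(M(\sigma))$. An action that belongs to $O(\nu_k)$ infinitely often is optimal at such a limit point by (F2), and hence belongs to $F(\sigma)$.
\end{proof}

Theorem \ref{beliefs} follows from Lemma \ref{noise} with $N^0=0$ and Lemma \ref{laplace}. We also need a cruder estimate that does not assume a habit.

\begin{lemma}\label{crude}
Under correct specification, there is $C_1$ such that every $(N,\xi)$-typical belief $\nu$ with $|N|\geq1$ satisfies, for all $c\in A$ and $\e>0$,
\[
\nu(K^c>\e)\leq C_1|N|^d\exp\big(4\xi\,\omega(|N|)-\e N(c)/2\big).
\]
\end{lemma}
\begin{proof}
Each divergence is Lipschitz and vanishes at $\t_0$. So $K_N$ is bounded by a constant on $\Theta\cap B(\t_0,1/|N|)$. Since $\Theta$ is convex with nonempty interior, this set has prior mass at least a constant times $|N|^{-d}$. On $\{K^c>\e\}$ we have $K_N\geq\e N(c)$. Apply \eqref{typical} with $\eta=1/2$ on both sets.
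\end{proof}

\subsection{Proof of Theorem \ref{dynamics}}\label{app:dynamics}

A \textbf{$\xi$-path} is a sequence $(N_t,\mu_t)$, with arbitrary initial counts $N_0$, in which $\mu_t$ is $(N_t,\xi)$-typical and $N_{t+1}=N_t+e_{a_{t+1}}$ for some $a_{t+1}\in O(\mu_t)$. By Lemma \ref{noise} and (F2), the realized path is almost surely a $\xi$-path for some finite $\xi$.

Along a $\xi$-path, $s_t$ increases to infinity in steps of size at most one. Interpolate the shadow counts linearly as a function $n(s)$ of the shadow date, and set $\zeta(\tau):=e^{-\tau}n(e^\tau)$. Then $\zeta(\log s_t)=\sigma_t$, and $\dot\zeta=e_{a_{t+1}}-\zeta$ on $(\log s_t,\log s_{t+1})$. Say that date $t$ \textit{belongs} to an interval if $[\log s_t,\log s_{t+1}]$ meets it.

\begin{lemma}\label{track}
Let $\zeta_k$ be the interpolations of $\xi$-paths with a common $\xi$. Let $\tau_k\to\infty$ and $T_k\to T\in(0,\infty)$. Suppose that $N_t(a)/|N_t|\to1$ uniformly over the dates of the $k$-th path that belong to $[\tau_k,\tau_k+T_k]$. Then a subsequence of $\zeta_k(\tau_k+\cdot)$ converges uniformly on $[0,T]$ to a solution.
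\end{lemma}
\begin{proof}
The functions are uniformly Lipschitz, so a subsequence converges uniformly to a Lipschitz function $\zeta$. The coordinates of $e^\tau\zeta(\tau)$ are nondecreasing and sum to $e^\tau$. Hence $\dot\zeta+\zeta\in\Delta(A)$ almost everywhere.

Fix $\tau\in(0,T)$ and $c\notin F(\zeta(\tau))$. We claim that, for some $\e>0$ and all large $k$, no date $t$ that belongs to $[\tau_k+\tau-\e,\tau_k+\tau+\e]$ has $a_{t+1}=c$. Otherwise, along a subsequence of the paths, there are dates $t_k$ with $\log s_{t_k}-\tau_k\to\tau$ and $c\in O(\mu_{t_k})$. Then $\sigma_{t_k}\to\zeta(\tau)$, which contradicts Lemma \ref{laplace}. So the $c$-coordinate of $e^{\tau'}\zeta(\tau')$ is constant for $\tau'$ near $\tau$. Hence $\dot\zeta+\zeta\in\Delta(F(\zeta))$ almost everywhere.
\end{proof}

For part (i), take any $\xi$-path with $N_t(a)/|N_t|\to1$, and let $\sigma_{t_k}\to\sigma$. Apply Lemma \ref{track} on $[\log s_{t_k}-T,\log s_{t_k}+T]$ for $T=1,2,\ldots$ and take a diagonal subsequence. This gives a solution through $\sigma$ defined on $\R$. Its points are limit points of $(\sigma_t)$ because $\log s_{t+1}-\log s_t\to0$.

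\begin{lemma}\label{basin}
Let $Z$ be as in Theorem \ref{dynamics}(ii), and fix $\bar\xi$. There are $\delta,\bar s>0$ such that every $\bar\xi$-path with $s(N_0)\geq\bar s$ and $\dist(\sigma(N_0),Z)\leq\delta$ has $N_t(a)/|N_t|\to1$ and $\dist(\sigma_t,Z)\to0$.
\end{lemma}
\begin{proof}
Choose $\e\leq\rho$ such that $\sigma(a)$ is bounded away from zero within $2\e$ of $Z$. Choose $\delta\leq\e/2$ and $T$ such that solutions starting within $\delta$ of $Z$ stay within $\e/2$, and are within $\delta/2$ at time $T$. We claim that there is $\bar\tau$ such that, on every $\bar\xi$-path, if $\tau\geq\bar\tau$ and $\dist(\zeta(\tau),Z)\leq\delta$, then $\dist(\zeta,Z)<\e$ on $[\tau,\tau+T]$ and $\dist(\zeta(\tau+T),Z)\leq\delta$.

If not, take counterexamples with $\tau_k\to\infty$. Let $T_k$ be the time elapsed after $\tau_k$ when the distance first reaches $\e$, or $T$ if that is smaller. The $T_k$ are bounded away from zero by the Lipschitz bound, and we may assume that they converge. At dates belonging to $[\tau_k,\tau_k+T_k]$, $\sigma_t(a)$ is bounded away from zero, so $N_t(b)=O(\log(1+N_t(a)))$ for $b\neq a$. Lemma \ref{track} therefore applies. It gives a solution that starts within $\delta$ of $Z$ and either reaches distance $\e$ or has distance at least $\delta$ at time $T$. Both are impossible.

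Set $\bar s:=e^{\bar\tau}$. By induction, the path stays within $\e$ of $Z$ forever, so $N_t(a)/|N_t|\to1$. By part (i), each limit point lies on a solution that is within $\rho$ of $Z$ at all real times. Since $Z$ is attracting, such a solution lies in $Z$.
\end{proof}

For part (ii), choose $\bar\xi$ with $\P(\xi\leq\bar\xi)\geq1-\alpha$. Choose $N^0$ with $\sigma(N^0)\in Z$ and $s(N^0)\geq\bar s$, and take the prior proportional to $e^{-K_{N^0}}\mu_0$. On $\{\xi\leq\bar\xi\}$, Lemma \ref{basin} applies to the counts $N^0+N_t$. Removing $N^0$ changes the shadow counts by a bounded amount, which does not affect the conclusion.

\subsection{Proofs of Propositions \ref{necessity} and \ref{correct}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{necessity}]
In (a), $a$ is the habit and $\sigma_t$ converges to the vector $\sigma$ proportional to $(1,x)$. Each action in the support of $\sigma$ is taken infinitely often, so it lies in $F(\sigma)$ by Lemma \ref{laplace}.

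In (b), $M(e_a)=\Theta^{**}(a)$, so $a\notin F(e_a)$ by (F3). Since $F$ has a closed graph, there is $c_0>0$ such that $a\notin F(\sigma)$ whenever $\sigma(a)\geq1/(1+c_0)$. Suppose $t-N_t(a)\leq c_0\log t$ for infinitely many $t$. For each such $t$, let $t'<t$ be the last date with $a_{t'+1}=a$. Then $t'\geq t-c_0\log t-1$. Along these dates $N_{t'}(a)/t'\to1$, and every limit point $\sigma$ of $\sigma_{t'}$ has $\sigma(a)\geq1/(1+c_0)$. Since $a\in O(\mu_{t'})$, this contradicts Lemma \ref{laplace}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{correct}]
Let $b$ be objectively worse than $c$. A belief on $\Theta^*(b)\cap\Theta^*(c)$ evaluates both actions correctly, so by (F3),
\begin{equation}\label{pair}
b\notin O(\mu)\quad\text{for all }\mu\in\Delta(\Theta^*(b)\cap\Theta^*(c)).
\end{equation}
By (F2) and compactness, there is $\e>0$, common to all such pairs, such that $b\notin O(\mu)$ whenever $\mu(K^b>\e)\leq\e$ and $\mu(K^c>\e)\leq\e$. Let $C:=2(d+1)/\e$. By Lemma \ref{crude}, almost surely the following holds for all large $t$:
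\begin{quote}
$(*)$ If two actions have each been taken at least $C\log t$ times by date $t$, the worse one is not taken at date $t+1$.
\end{quote}

For (a), call a most frequently taken action the leader, and replace the leader only when it is strictly overtaken. Just before a replacement, both actions have been taken at least $t/|A|$ times. By $(*)$, late replacements strictly raise the leader's objective payoff. So there is a final leader $a$, and $N_t(a)\geq t/|A|$ for large $t$.

If $b$ is worse than $a$, then $(*)$ gives $N_t(b)\leq C\log t+1$ for large $t$. Suppose $b$ is better than $a$, and let $t'\geq t$ be the first date with $a_{t'+1}=a$. Then $t'\leq|A|N_{t'}(a)=|A|N_t(a)\leq|A|t$. By $(*)$, $N_t(b)\leq N_{t'}(b)<C\log(|A|t)$.

For (b), let $a$ be the best action. The correspondence $(\sigma,\mu)\mapsto\Delta(O(\mu))\times\Delta(M(\sigma))$ on $\Delta(A)\times\Delta(\Theta^*(a))$ has a closed graph and nonempty convex values. By the Kakutani-Fan-Glicksberg theorem, it has a fixed point $(\sigma,\mu)$. If $\sigma(a)=0$, then $J_\sigma(\t_0)=0$, so $M(\sigma)\subseteq\Theta^*(a)\cap\Theta^*(b)$ for each $b$ in the support of $\sigma$. This contradicts \eqref{pair}. Hence $\sigma(a)>0$, and $x_b:=\sigma(b)/\sigma(a)$ defines a logarithmic equilibrium.
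\end{proof}

\subsection{Proof of Theorem \ref{two}}\label{app:two}

Identify $\sigma$ with $x=\sigma(b)/\sigma(a)\in[0,\infty]$, and let $X_t:=N_t(b)/\log(1+N_t(a))$. When $a$ is the habit, $X_t$ and $N_t(b)/\log t$ have the same limit points. By regularity and (F4), $F(x)$ is a singleton for every $x\in(0,\infty]$ other than a stable or unstable threshold.

\paragraph{Convergence.}
Take any $\xi$-path on which $a$ is the habit. The sequence $\sigma_t(b)$ moves in vanishing steps. It rises only when $b$ is taken and falls only when $a$ is taken. If it does not converge, it crosses some level in $(0,1)$ that does not correspond to a threshold infinitely often in both directions. By Lemma \ref{laplace}, both actions then belong to $F$ at that level, a contradiction. So $X_t\to x\in[0,\infty]$.

If $x=0$, then $a\in F(0)$, and $a$ is a singular equilibrium by (F3). If $x>0$, both actions are taken infinitely often, so $F(x)=\{a,b\}$. Then $x$ is a stable or an unstable threshold.

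\paragraph{Unstable thresholds.}
Let $x_j$ be unstable. Write $M_-:=M_{j-1}$ and $M_+:=M_j$, and let $Q_-\neq Q_+$ be their distributions under $b$. We first study beliefs on $M_-\cup M_+$, and then show that the agent escapes from $x_j$.

\textit{Step 1.} For $\mu\in\Delta(M_-\cup M_+)$, the value and the optimal actions depend only on $p:=\mu(M_+)$. Let $\psi(p):=W(\mu)-\bar u(a,\mu)$ and $g(p):=(1-p)g_{j-1}+pg_j$. The function $\psi$ is convex and continuous, $\psi\geq\max\{0,g\}$, and $\psi(0)=0<\psi(1)$. Action $a$ leaves such beliefs unchanged, so it is optimal exactly when $\psi(p)=0$. This happens on an interval $[0,p^*]$ with $p^*<1$.

Let $\mathcal K$ be the compact set of beliefs in $\Delta(M_-\cup M_+)$ at which $b$ is optimal. By (F4), $p$ is bounded away from zero on $\mathcal K$. Let $y^+$ maximize $Q_+(y)/Q_-(y)$ over the support of $P^b_*$. This maximum exceeds one. We claim that from any belief in $\mathcal K$, the posterior $p^+$ after $y^+$ exceeds $p^*$. Otherwise $0<p<p^+\leq p^*$, and $\psi$ vanishes at $p$ and at all its posteriors. Optimality of $b$ then gives $g(p)=0$. But then $\psi(p^+)\geq g(p^+)>0$, a contradiction. Thus, starting in $\mathcal K$, action $b$ is uniquely optimal after any positive number of consecutive outcomes $y^+$, and along such a run $p\to1$ uniformly on $\mathcal K$.

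\textit{Step 2.} We have $\E_{P^b_*}[\log(Q_-/Q_+)]=k_j-k_{j-1}<0$. Choose disjoint closed neighborhoods $U_\pm$ of $M_\pm$ in $\Theta$, so small that
\[
R(y):=\frac{\max_{\t\in U_-}Q^b_\t(y)}{\min_{\t\in U_+}Q^b_\t(y)}
\]
has $\E_{P^b_*}[\log R]<0$. By the strong law, there is $\bar R\geq1$ such that, with probability at least $1/2$, all partial products of $R$ along an i.i.d.\ sequence from $P^b_*$ are at most $\bar R$. Fix $\e>0$ with $1/(1+\e)>p^*$. Call $\mu(U_-)/\mu(U_+)$ the odds. Choose $i_0$ such that $i_0$ outcomes $y^+$ bring the odds below $\e/(2\bar R)$ from every belief in $\mathcal K$.

Let $E_t$ be the event that the outcomes of $b$ unused at date $t$ begin with $i_0$ copies of $y^+$ and continue with a sequence whose partial products are at most $\bar R$. Then $\P(E_t\mid\mathcal F_t)\geq c_1:=P^b_*(y^+)^{i_0}/2>0$.

\textit{Step 3.} Let $G$ be the event that $a$ is the habit and $X_t\to x_j$. By Theorem \ref{beliefs}, almost surely on $G$, all limit points of $(\mu_t)$ lie in $\Delta(M_-\cup M_+)$. We claim that, almost surely on $G$, only finitely many dates satisfy both $a_{t+1}=b$ and $E_t$.

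Suppose that dates $t_k\to\infty$ do. Passing to a subsequence, $\mu_{t_k}$ converges to a belief in $\mathcal K$. Updating is weakly continuous and $O$ has a closed graph. So by Step 1, for large $k$ the agent takes $b$ in each of the next $i_0$ periods, after which her odds are at most $\e/\bar R$. Since $a$ is the habit, there is a first $t'_k\geq t_k+i_0$ with $a_{t'_k+1}=a$. She takes only $b$ until then, so her odds at $t'_k$ are at most $\e$. Any limit point of $\mu_{t'_k}$ therefore has $p\geq1/(1+\e)>p^*$ and makes $a$ optimal. This contradicts Step 1.

Up to a null set, $G$ is thus the union over $T$ of the events $G_T$ on which $G$ occurs and $E_t$ fails at every $t\geq T$ with $a_{t+1}=b$. On $G$, all outcomes of $b$ are eventually observed, so $G_T$ is determined by the infinite history. By L\'evy's zero-one law, $\P(G_T\mid\mathcal F_t)\to1$ almost surely on $G_T$. But $\P(G_T\mid\mathcal F_t)\leq1-c_1$ at each $t\geq T$ with $a_{t+1}=b$, and on $G_T$ there are infinitely many such dates. Hence $\P(G_T)=0$ for all $T$, which proves (i).

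\paragraph{Stable thresholds.}
Just below a stable threshold, $F=\{b\}$ and $\dot\sigma(b)=1-\sigma(b)$. Just above it, $F=\{a\}$ and $\dot\sigma(b)=-\sigma(b)$. Nearby solutions reach the threshold in bounded time and cannot leave it. So it is attracting, and (ii) follows from Theorem \ref{dynamics}(ii).

\subsection{Proof of Theorem \ref{universal}}\label{app:universal}

Choose distinct points $\t_0,\ldots,\t_m\in(0,1)$, where $\t_0$ will be the truth. Choose numbers $U(c,0)$ that represent the desired objective ranking. Take an integer $R$ such that $\eta R>\max L$ and $r_j:=R/L(a,j)$ is an integer for $1\leq j\leq m$. Put $r_0:=1$. Each outcome consists of three independent coins.

Under $a$, utility is zero, the first coin has success probability $\frac12+\frac14\prod_{j=0}^m(\t-\t_j)^{r_j}$, and the other two are fair. Then $\Theta^*(a)=\{\t_0,\ldots,\t_m\}$. The divergence $K^a$ vanishes to order $2r_j$ at $\t_j$, so $\lambda(\t_j\mid a)=1/(2r_j)$.

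Under $b\neq a$, utility is the first coin minus $\frac12$. At $\t_j$, $0\leq j\leq m$, that coin has success probability $\frac12+\e(U(b,j)-U(a,j))$. The second coin has success probability $\frac12+\e(\t-\t_0)$, so it identifies $\t$. These two coins contribute $O(\e^2)$ to $K^b(\t_j)$. The third coin is fair at $\t_0$. The divergence of a coin from a fair one takes every value in $[0,\infty)$. So for small $\e>0$ we can choose the third coin at each $\t_j$, $j\geq1$, to make $K^b(\t_j)=L(b,j)/(2R)$. Extend the first and third coins to all $\t$ by polynomial interpolation of their log odds. Assumption \ref{standing} holds.

We now have $2RJ_\sigma(\t_j)=\sum_c\sigma(c)L(c,j)$ for $j\geq1$, and $2RJ_\sigma(\t_0)=R\sigma(a)$. If $\sigma(a)\geq\eta$, the latter exceeds $\max L$, so $M(\sigma)$ consists of the minimizers of the finite problem. Finally, $\bar u(c,\t_j)=\e(U(c,j)-U(a,j))$ for every $c$, so best replies agree with those of the finite problem.

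\subsection{Proof of Proposition \ref{never}}\label{app:never}

By Proposition \ref{correct}, some action is the habit. If it is $b$, then $\mu_t$ converges to the truth by Theorem \ref{beliefs}, and (F2) and (F4) give case (a). If it is $a$, then $N_t(b)/\log t\to x_1$ by Theorem \ref{two} and Example \ref{thresholds}. In that case $s_t/\log t\to1+x_1$, and \eqref{ldp} gives the exponent $r=\frac14-(\frac18+x_1k_1)$.

To show that (b) has positive probability, we construct a finite history that leads into the basin of Lemma \ref{basin}. Let the outcomes of $a$ alternate between success and failure. Let $w_t$ be $0.6N_t(b)$ minus the number of successes of $b$. We will keep $w_t\geq0$. The posterior is proportional to
\begin{equation}\label{deficit}
e^{-K_{N_t}(\t)+O(1)}\left(\frac{1-\t}{\t}\right)^{w_t}\mu_0(\t),
\end{equation}
where the $O(1)$ term is uniform in $t$ and $\t$. By (F2) and (F4), $a$ is uniquely optimal whenever $\mu_t(\t\leq0.49)$ is close enough to one.

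\textit{A barrier.} Without its middle factor, \eqref{deficit} is typical for a fixed $\xi$. We have $[\frac12,1]\subseteq(x_1,x_2)$. So by Lemma \ref{laplace}, that belief concentrates at $0.4$ as $N_t(a)\to\infty$, uniformly over $X_t\in[\frac12,1]$. The middle factor is nonincreasing in $\t$, so restoring it can only raise the probability of $\{\t\leq0.49\}$. Hence there is $\bar n\geq2$, independent of $w_t\geq0$, such that $b$ is not taken when $\log(1+N_t(a))\geq\bar n$ and $X_t\in[\frac12,1]$. One use of $b$ raises $X_t$ by at most $1/\bar n\leq\frac12$ in this range of $N_t(a)$. So once
\begin{equation}\label{inside}
\log(1+N_t(a))\geq\bar n\quad\text{and}\quad X_t\leq1,
\end{equation}
these inequalities hold forever.

\textit{Reaching the barrier.} Let $b$ fail every time until \eqref{inside} holds. If it never holds, then $\log(1+N_t(a))\leq N_t(b)+\bar n$ for all $t$, so $N_t(b)\to\infty$. Compare $\{\t>0.49\}$ with $[0.39,0.41]$, on which $K^a\leq C(\t-0.4)^8$. This gives
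\[
\mu_t(\t>0.49)\leq C'(51/59)^{N_t(b)}(1+N_t(a))^{1/8}\to0,
\]
because $\log(59/51)>1/8$. Then $b$ is taken only finitely often, a contradiction.

\textit{Entering the basin.} After \eqref{inside} is reached, let $b$ succeed exactly when $w_t\geq0.4$. This keeps $w_t$ nonnegative and bounded. By \eqref{deficit}, $\mu_t$ is proportional to $e^{-H_t}\mu_0$ with $|H_t-K_{N_t}|\leq C_2$ for a constant $C_2$. We have built a $C_2$-path with habit $a$ and $X_t\leq1$ for large $t$. By the convergence step in Appendix \ref{app:two}, $X_t\to x_1$.

Choose $\bar\xi$ with $\P(\xi+C_2\leq\bar\xi)>0$, and apply Lemma \ref{basin} to $\bar\xi$ and the attracting point $x_1$. At some date $t_0$ the constructed path satisfies the initial conditions of that lemma. The history up to $t_0$ has positive probability. Conditional on it, apply Lemma \ref{noise} to the unused outcomes with $N^0=N_{t_0}$. The continuation is a $(\xi'+C_2)$-path, where $\xi'$ has the law of $\xi$. With positive probability it is a $\bar\xi$-path, and then case (b) occurs.

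\subsection{Proof of Proposition \ref{tower}}\label{app:tower}

The posterior is a product over coordinates. Its $k$-th marginal is the posterior of a correctly specified two-action environment with counts $(N_t(k-1),N_t(k))$, so it is typical by Lemma \ref{noise}. Under action $k-1$, the values $\frac34$ and $\frac14$ have learning coefficients $\frac14$ and $\frac12$. Under action $k$, their divergences are $\frac12\log3$ and $0$. The threshold is therefore $x:=1/(2\log3)$.

Fix $\e\in(0,x)$, and consider any dates along which $N_t(k-1)+N_t(k)\to\infty$. The $k$-th marginal concentrates at $\frac34$ if $N_t(k)\leq(x-\e)\log(1+N_t(k-1))$ along them, and at $\frac14$ if $N_t(k)\geq(x+\e)\log(1+N_t(k-1))$. This follows from Lemma \ref{laplace} along subsequences with $N_t(k)=o(N_t(k-1))$, and from Lemma \ref{crude} along subsequences on which $N_t(k)/N_t(k-1)$ is bounded away from zero.

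Action $k$ is taken only if the posterior mean of $\t_k$ is at least $\frac12$. Hence $N_t(k)\leq(x+\e)\log(1+N_t(k-1))+O(1)$ for each $k$, and action $0$ is the habit. Action $0$ is taken only if all posterior means are at most $\frac12$. So along the dates with $a_{t+1}=0$, induction on $k$ gives $N_t(k)\to\infty$ and, eventually, $N_t(k)\geq(x-\e)\log(1+N_t(k-1))$. Since $\e$ is arbitrary, $N_t(k)/\log^{(k)}t\to x$ along these dates. The ratio of consecutive such dates tends to one and the counts are nondecreasing, so the limit holds along all dates.

\end{document}
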